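# Sampling the Group in Invariant Kernels: Logarithmically Many Transformations Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many group elements are needed to evaluate a Haar-integration kernel, such as the one induced by the invariant random features of Mroueh, Voinea and Poggio. For any compact group of orthogonal transformations of $\mathbb R^d$, we show that one random sample of $O(\varepsilon^{-1}(\log d+\log^3(1/\varepsilon)))$ elements gives error $\varepsilon$ at every pair of signals. The same sample works for every continuous rotation-invariant base kernel that is positive definite in all dimensions, so the bound involves neither the order of the group nor the bandwidth or smoothness of the kernel. The sample size is optimal up to a constant when $\log^3(1/\varepsilon)\le\log d$. The result follows from a concentration inequality that holds simultaneously for the moment tensors of all orders of all orbits, although the corresponding operator norm inequality is false. We deduce a uniform guarantee for the random features and a risk bound under worst-case transformations of the test point.

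## 1 Introduction

Averaging over a group of transformations is a direct way to make a similarity measure invariant [3]. Mroueh, Voinea and Poggio [1] showed that the random features of I-theory [2] approximate such an averaged kernel. Their construction replaces the group by a random sample, which is drawn once and stored with the templates, and their concentration theorem covers $N$ signals fixed in advance.

In use, the stored sample is applied to new signals, and the kernel is often tuned after the sample is drawn. We therefore ask: *how large must one sample of the group be if it is to serve all signals and all kernels at once?* We first make the question precise and explain why the usual matrix inequalities do not answer it.

### 1.1 Sampled Haar-Integration Kernels

**Setting.** Let $d\ge2$, and let $G\subset O(d)$ be a compact group with Haar probability measure $\mu$. Draw $g_1,\dots,g_r$ independently from $\mu$. For a base kernel $k_0$, the Haar-integration kernel and its sampled version are
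$$K(x,z)=\iint k_0(gx,g'z)\,d\mu(g)\,d\mu(g'),\qquad \hat K(x,z)=\frac1{r^2}\sum_{i,j=1}^r k_0(g_ix,g_jz).$$
The letters $C$ and $c$ denote positive universal constants that may change from line to line.

**Admissible Kernels.** We call a continuous, positive definite, $O(d)$-invariant kernel $k_0$ on $\mathbb R^d$ or $\mathbb S^{d-1}$ *admissible* if, on each sphere of radius $R$ in its domain,
$$k_0(Ru,Rv)=\sum_{\ell\ge0}a_\ell(R)\langle u,v\rangle^\ell,\qquad a_\ell(R)\ge0,\quad u,v\in\mathbb S^{d-1}.\tag{1}$$
By Schoenberg's theorem [11], (1) holds whenever the kernel remains positive definite in every dimension. Examples are the Gaussian, Laplace and Matérn kernels of every bandwidth, polynomial kernels, arc-cosine kernels, and the distance kernel $\|x\|+\|z\|-\|x-z\|$.

**The Cost of High Degrees.** The standard treatment of the term of degree $\ell$ in (1) approximates $\int g^{\otimes\ell}d\mu$ in operator norm. Matrix concentration then gives a kernel error of order $\ell\log d/r$. On the unit sphere this leads to $r\approx\sigma^{-2}\varepsilon^{-1}\log d$ for a Gaussian kernel of bandwidth $\sigma\le1$, and to $r\approx\varepsilon^{-2}\log d$ for the distance kernel.

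The dependence on $\ell$ cannot be removed from the operator norm bound. Let $G=\{\pm1\}^d$ act by sign changes, let $\ell$ be even, and suppose that $\binom d{\ell/2}>2^r$. By the pigeonhole principle, there are distinct sets $S,S'$ of $\ell/2$ coordinates on which each $g_i$ has the same product of signs. The tensor $\bigotimes_{a\in S}e_a\otimes\bigotimes_{a\in S'}e_a$ is fixed by every $g_i$, yet its Haar average is zero. A bound free of $\ell$ must therefore use the fact that a kernel only involves tensors of the form $x^{\otimes\ell}$.

### 1.2 Contributions

1. We show that $O(\varepsilon^{-1}(\log d+\log^3(1/\varepsilon)))$ random elements reproduce every moment tensor of every orbit (Theorem 1), and hence every admissible Haar-integration kernel (Theorem 2).
2. We extend the concentration theorem of [1] from $N$ points to the whole sphere, using this number of group elements (Corollary 1).
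3. We show that random sampling needs $\Omega(\varepsilon^{-1}\log d)$ elements in the worst case. For $\varepsilon\ge1/d$, no choice of elements and weights improves on this order by more than a factor $\log(1/\varepsilon)$ (Theorem 3).
4. We bound the risk of a classifier learned with the sampled kernel when the test point is transformed adversarially (Theorem 4).

## 2 From Sampled Kernels to Feature Maps

We recall the feature map of [1], in its version with templates uniform on the sphere. For $x,t\in\mathbb S^{d-1}$ and $\tau\in[-1,1]$, let
$$\psi(x,t,\tau)=\mu\{g:\langle gx,t\rangle\le\tau\},\qquad \hat\psi(x,t,\tau)=\frac1r\sum_{i=1}^r\mathbf 1\{\langle g_ix,t\rangle\le\tau\}.$$
Computing $\hat\psi$ requires only the stored vectors $g_i^{-1}t$. With independent uniform templates $t_1,\dots,t_m$ and $2n+1$ thresholds, the feature map is
$$\Phi(x)=\frac1{\sqrt{mn}}\Big[\hat\psi\big(x,t_j,\tfrac bn\big)\Big]_{j=1,\dots,m,\ b=-n,\dots,n}.$$

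Define the mean distance between two orbits and its sampled version by
$$D(x,z)=\iint\|gx-g'z\|\,d\mu(g)\,d\mu(g'),\qquad \hat D(x,z)=\frac1{r^2}\sum_{i,j}\|g_ix-g_jz\|.$$
As in [1], the kernel that $\Phi$ is meant to approximate is
$$K_1(x,z)=\mathbb E_t\int_{-1}^1\psi(x,t,\tau)\psi(z,t,\tau)\,d\tau=1-\gamma_dD(x,z),$$
where $\gamma_d=\frac12\mathbb E|\langle t,e_1\rangle|\le\frac1{2\sqrt d}$.

**Remark 1 (Scale of the error).** The kernel $K_1$ varies by at most $1/\sqrt d$ over the sphere, so a useful approximation must have error $\varepsilon/\sqrt d$. At this accuracy, Theorem 2 of [1] asks for $r$ of order $d\,\varepsilon^{-2}\log(Nm/\delta)$ on a set of $N$ points.

## 3 A Concentration Result Uniform in the Signal and the Kernel

This section states the main results. The proofs are in Appendices A and B.

**Theorem 1 (Moments of all orders).** *Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$, and suppose that*
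$$r\ge\frac C\varepsilon\Big(\log\frac d\delta+\log^3\frac1\varepsilon\Big).\tag{2}$$
*Then, with probability at least $1-\delta$,*
$$\sup_{\ell\ge0}\ \sup_{x\in\mathbb S^{d-1}}\Big\|\frac1r\sum_{i=1}^r(g_ix)^{\otimes\ell}-\int(gx)^{\otimes\ell}d\mu(g)\Big\|_2^2\le\varepsilon.\tag{3}$$

The idea of the proof is as follows. A high even power of $\langle gx,x\rangle$ is a nonnegative function on $G$, of mass $p$ say, and monotonicity reduces the problem to $p\ge\varepsilon$. We write this function as an average of matrix coefficients of representations that can be specified with $\operatorname{polylog}(2/p)\cdot\log d$ bits, however large the power is. We also arrange that these coefficients have $L^2$ norm $O(p^{c})$ on average. Their small variance then absorbs the factor $\operatorname{polylog}(2/p)$ in a union bound.

**Theorem 2 (All admissible kernels).** *Suppose that (3) holds.*

1. *For every admissible $k_0$ and all $x,z$ in its domain,*
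$$|\hat K(x,z)-K(x,z)|\le\varepsilon\sqrt{k_0(x,x)\,k_0(z,z)}.$$
2. *For all $x,z\in\mathbb R^d$,*
$$|\hat D(x,z)-D(x,z)|\le\sqrt2\,\varepsilon\,D(x,z).$$

In particular, one sample gives error $\varepsilon$ on all of $\mathbb R^d\times\mathbb R^d$ for the Gaussian kernels of all bandwidths. Adding the errors due to the templates and the thresholds gives the following statement about $\Phi$.

**Corollary 1 (Invariant features on the whole sphere).** *Let $r$ satisfy (2), and let $n\ge\sqrt d/\varepsilon$ and $m\ge Cd\,\varepsilon^{-2}\log(2/\delta)$. With probability at least $1-2\delta$,*
$$\sup_{x,z\in\mathbb S^{d-1}}\big|\langle\Phi(x),\Phi(z)\rangle-K_1(x,z)\big|\le\frac{3\varepsilon}{\sqrt d}.$$

The next theorem shows that the leading term of (2) is necessary, even for the single kernel studied in [1].

**Theorem 3 (Lower bounds).** *Let $G=\{\pm1\}^d$ and $\varepsilon\le1/25$. Consider the requirement*
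$$|\hat D(x,x)-D(x,x)|\le\varepsilon D(x,x)\quad\text{for all }x\in\mathbb S^{d-1}.\tag{4}$$

1. *If the $g_i$ are independent and uniform and $r\le c\,\varepsilon^{-1}\log d$, then (4) has probability at most $e^{-c\sqrt d}$.*
2. *Let the $g_i$ be arbitrary, and replace the weights $1/r$ by any real weights with sum one. If (4) holds and $\varepsilon\ge1/d$, then $r\ge c\log d/(\varepsilon\log(1/\varepsilon))$.*

**Remark 2.** 1) For constant $\delta$ and $\log^3(1/\varepsilon)\le\log d$, the worst-case number of random elements is thus $\Theta(\varepsilon^{-1}\log d)$. We do not know whether the term $\log^3(1/\varepsilon)$ can be dropped from (2), or whether a designed set can save the logarithm in part 2 of Theorem 3.

2) Theorem 2 fails for kernels that are positive definite only in the given dimension. Let $G=SO(2)$, and take the kernels $\cos(\ell(\theta-\theta'))$, $\ell\ge1$, on the circle. Then $K=0$. By Dirichlet's approximation theorem, every finite sample has $\hat K(x,x)$ arbitrarily close to $1$ for a suitable $\ell$.

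3) The distribution functions themselves need exponentially more elements than the kernel. If $G=O(d)$ and $r<d$, then for every $t$ some unit vector $x$ is orthogonal to all the $g_i^{-1}t$. For this signal, $\hat\psi(x,t,0)=1$ and $\psi(x,t,0)=1/2$.

## 4 Learning with a Sampled Group

An exactly invariant classifier can be trained on a core set of untransformed examples and then used on their whole orbits [1]. Classifiers built from $\hat K$ are not exactly invariant, but they keep this property up to a small error.

Let $k_0$ be admissible on $\mathbb S^{d-1}$ with $k_0(x,x)\le1$. Let $\mathcal F$ and $\hat{\mathcal F}$ be the balls of radius $B$ in the reproducing kernel Hilbert spaces of $K$ and $\hat K$. For an $L$-Lipschitz loss $V$ and a distribution of pairs $(x,y)\in\mathbb S^{d-1}\times\{\pm1\}$, write $\mathcal E_V(f)=\mathbb E\,V(yf(x))$.

**Theorem 4 (Risk under worst-case transformations).** *Fix group elements satisfying (3). Let $f_N^*$ minimize over $\hat{\mathcal F}$ the empirical risk on $N$ independent examples. With probability at least $1-\delta$ over the examples,*
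$$\mathbb E_{(x,y)}\sup_{g\in G}V\big(yf_N^*(gx)\big)\le\inf_{f\in\mathcal F}\mathcal E_V(f)+3LB\sqrt\varepsilon+CLB\sqrt{\frac{\log(2/\delta)}N}.$$

The last term is the usual statistical error, and the middle term is the cost of sampling the group. The kernel, the loss and the data distribution may all depend on $g_1,\dots,g_r$. The transformation applied at test time may depend on the test point and on the classifier.

## 5 Relation to Previous Work

**Invariant Random Features.** The bound of [1] concerns a finite set of signals. Raj et al. [4] proved a uniform bound for group-averaged Fourier features on a bounded domain. It uses a number of group elements of order $d/\varepsilon^2$, times a logarithm involving the diameter and the bandwidth. Our bound is logarithmic in $d$, essentially linear in $1/\varepsilon$, and free of both parameters.

**Sparse Group Averages.** Alon and Roichman [5] showed that $O(\log|G|)$ random elements of a finite group generate an expander, and Landau and Russell [6] gave a proof by matrix concentration. The closest recent work is that of Tahmasebi and Weber [7, 9] and of Tahmasebi, Weber and Jegelka [8]. They apply operator norm approximation of the group average to approximate symmetry and data augmentation. Similar estimates give random approximate designs of a fixed order [10].

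Operator norm estimates of this kind cost the logarithm of the order of the group or of the dimension of an invariant function space. They already give the rate $\log d/r$ for one fixed smooth kernel on the sphere, with a constant depending on the kernel. As Section 1.1 shows, they cannot give (3).

**Techniques.** Lemma 2 combines the Riesz product argument behind Chang's lemma [12] with the cube construction in the reachability lemma of Babai and Szemerédi [13], applied here to representations instead of group elements. The averaging in Lemma 4 is a form of Maurey's empirical method [14]. Part 2 of Theorem 3 follows Alon's lower bound for nearly independent sample spaces [17].

## A Proof of Theorem 1

In this appendix, representations are complex, unitary and finite-dimensional. We write $\pi\subset\rho$ when $\pi$ is an irreducible constituent of $\rho$, and $\mathbf 1$ for the trivial representation. Let $\rho_0$ be the given representation on $\mathbb C^d$, and put $U=(\mathbf 1\oplus\rho_0)^{\otimes2}$. Call an irreducible $\pi$ *small* if $\pi\subset U$ and $\dim\pi\le\varepsilon^{-2}$.

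A *state of type $\rho$* is a function $f(g)=\operatorname{tr}(\rho(g)\omega)$, where $\omega$ is positive semidefinite with trace one. We use the following elementary facts, in which $\|f\|_2$ is the norm of $L^2(\mu)$.

- Every state satisfies $|f|\le1$.
- The states of type $\rho$ are the finite convex combinations of states of irreducible types $\pi\subset\rho$.
- A product of states of types $\rho$ and $\rho'$ has type $\rho\otimes\rho'$.
- A state of irreducible type $\pi$ has $\|f\|_2^2\le1/\dim\pi$, by Schur orthogonality.

For a continuous function $f$ on $G$, define the linear functional
$$\Delta(f)=\frac1{r^2}\sum_{i,j}f(g_i^{-1}g_j)-\int f\,d\mu.$$
It satisfies
$$|f|\le\phi\ \text{ pointwise}\quad\Longrightarrow\quad|\Delta(f)|\le\Delta(\phi)+2\int\phi\,d\mu.\tag{5}$$

For a representation $\rho$, let $A=\frac1r\sum_i\rho(g_i)$ and $P=\int\rho\,d\mu$. Since $P$ is an orthogonal projection and $PA=AP=P$,
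$$(A-P)^*(A-P)=A^*A-P.\tag{6}$$
Hence $\Delta(f)=\|(A-P)\xi\|^2$ when $f(g)=\langle\rho(g)\xi,\xi\rangle$. In particular, the squared norm in (3) is $\Delta(u^\ell)$, where $u(g)=\langle gx,x\rangle$.

The first lemma shows that high confidence is cheap for states of small $L^2$ norm.

**Lemma 1 (Concentration for one type).** *Fix $\rho$ and $W\ge1$. With probability at least $1-e^{-W}$, every state $f$ of type $\rho$ satisfies*
$$\Delta(f)\le C\Big(\frac{\log(2\dim\rho)}r+\frac{W\|f\|_2}r+\frac{W^2}{r^2}\Big).$$

*Proof.* Write $f(g)=\langle\rho(g)\xi,\xi\rangle$, where $\xi=\omega^{1/2}$ is a unit vector in the Hilbert–Schmidt space and $\rho(g)$ acts by left multiplication. Let $\Sigma$ be the Haar average of the rank-one projections onto the vectors $\rho(g)\xi$. For every unit vector $\zeta$,
$$\int|\langle\rho(g)\xi,\zeta\rangle|^2d\mu\le\|\Sigma\|_{\rm HS}=\Big(\iint|f(g^{-1}g')|^2d\mu(g)\,d\mu(g')\Big)^{1/2}=\|f\|_2.$$

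For $v>0$, let $Z_v$ be the supremum of $\sqrt{\Delta(f)}$ over the states of type $\rho$ with $\|f\|_2\le v$, or zero if there are none. This is the supremum of the empirical process indexed by the corresponding functions $\operatorname{Re}\langle\rho(g)\xi,\zeta\rangle$. These functions are bounded by one and have variance at most $v$. Moreover, by Lemma 6,
$$\mathbb EZ_v\le\mathbb E\|A-P\|_{\rm op}\le C\sqrt{\log(2\dim\rho)/r}.$$
Lemma 5 therefore gives, with probability at least $1-e^{-2W}$,
$$Z_v^2\le C\Big(\frac{\log(2\dim\rho)}r+\frac{Wv}r+\frac{W^2}{r^2}\Big).$$
Take a union bound over $v=2^{-j}$, $0\le j\le\lceil\log_2W\rceil$. There are at most $e^W$ such values. For every state, one of them satisfies $\|f\|_2\le v\le2\|f\|_2+1/W$. ∎

We next define the representations over which we shall take a union bound. For an integer $q\ge1$, a *cube of order $q$* is a representation $Q=Q_J$, with $0\le J\le8q$, built by the recursion
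$$Q_0=\mathbf 1,\qquad Q_j=Q_{j-1}\otimes(\mathbf 1\oplus\sigma_j\oplus\bar\sigma_j),\qquad\sigma_j\subset Q_{j-1}\otimes U,\quad\dim\sigma_j\le4e^q.$$
A cube contains $\mathbf 1$ and has dimension at most $(9e^q)^{8q}\le e^{26q^2}$. At each step we either stop or choose among at most $e^{26q^2}(d+1)^2$ constituents. Up to isomorphism, there are thus at most $\exp(Cq^3\log d)$ cubes of order $q$.

**Lemma 2 (A cube adapted to a measure).** *Let $\nu\le e^q\mu$ be a probability measure on $G$. There is a cube $Q$ of order $q$ such that*
$$\sigma\subset Q\otimes U,\quad\sigma\not\subset Q\quad\Longrightarrow\quad\Big\|\int\sigma\,d\nu\Big\|_{\rm op}\le\frac12.\tag{7}$$

*Proof.* Start from $Q_0=\mathbf 1$. As long as (7) fails for $Q_{j-1}$, let $\sigma_j$ be a counterexample and form $Q_j$. Choose unit vectors $\xi_j,\zeta_j$ such that $h_j(g)=\operatorname{Re}\langle\sigma_j(g)\xi_j,\zeta_j\rangle$ has $\int h_j\,d\nu>1/2$. By Schur orthogonality,
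$$\frac14<\int h_j^2\,d\nu\le\frac{e^q}{\dim\sigma_j},$$
which is the required bound on $\dim\sigma_j$.

Suppose that $J$ steps have been made. The real function $\prod_{i<j}(1+h_i/2)$ is a linear combination of matrix coefficients of $Q_{j-1}$. Since $\sigma_j\not\subset Q_{j-1}$, it is orthogonal to $h_j$ in $L^2(\mu)$. By induction, $\int\prod_{j\le J}(1+h_j/2)\,d\mu=1$. Jensen's inequality now gives
$$\sum_{j\le J}\int\log(1+h_j/2)\,d\nu\le\log\int\prod_{j\le J}(1+h_j/2)\,d\nu\le q.$$
By concavity, $\log(1+h/2)\ge\frac{1+h}2\log\frac32+\frac{1-h}2\log\frac12$ on $[-1,1]$. Each term of the sum is therefore at least $\frac34\log\frac32-\frac14\log2>\frac18$. The construction stops with $J\le8q$. ∎

Say that a state has *$Q$-length at most $R$*, where $R\ge1$, if it is of type
$$\bigotimes_{i=1}^R\big(Q\otimes(\mathbf 1\oplus\pi_i)\big)$$
for some small $\pi_1,\dots,\pi_R$. These representations all contain $\mathbf 1$. Consequently, a product or a convex combination of states has $Q$-length at most the sum of their $Q$-lengths.

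Call a state $a$ *basic* if $0\le a\le1$ and $a$ is a convex combination of states of small types. The next lemma removes the dependence on the degree.

**Lemma 3 (High powers are averages of short states).** *Let $\nu$ and $Q$ satisfy (7). Let $a$ be basic, and let $T\ge1$ be an integer with $T\int(1-a)\,d\nu\le2$. Then $a^T=\mathbb EF$ for a random state $F$ of $Q$-length at most $R$, where $\mathbb ER^2\le C$.*

*Proof.* We define a random sequence of states, called a *run*, starting from $f_0=1$. Suppose that $f_i$ has type $Q$. Then $f_ia$ is a finite convex combination of states, each of an irreducible type $\sigma\subset Q\otimes\pi$ with $\pi$ small. Fix such a combination and draw $f_{i+1}$ according to its weights, so that
$$\mathbb E[f_{i+1}\mid f_0,\dots,f_i]=f_ia.$$
If the chosen $\sigma$ is contained in $Q$, the run continues. Otherwise it ends, with duration $\tau=i+1$. A run that never ends has $\tau=\infty$.

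Put $\Psi(f)=1-\operatorname{Re}\int f\,d\nu\ge0$. Since $|f|\le1$ and $1-a\ge0$,
$$\Psi(fa)=\Psi(f)+\operatorname{Re}\int f(1-a)\,d\nu\le\Psi(f)+\frac2T.$$
Thus $\mathbb E\Psi(f_{\min(i,\tau)})\le2i/T$. When a run ends, (7) gives $\Psi(f_\tau)\ge1/2$. It follows that $\mathbb P(\tau\le i)\le4i/T$, and so $\mathbb P(\tau>T/8)\ge1/2$.

Take a sequence of independent runs and perform them one after another, for $T$ steps in total. Let $R$ be the number of runs used. Let $F$ be the product of their last states, including the current state of an unfinished run. Each step multiplies the conditional mean of this product by $a$, so $\mathbb EF=a^T$. Each factor has type $Q\otimes(\mathbf 1\oplus\pi)$ with $\pi$ small, so $F$ has $Q$-length at most $R$.

Finally, $R$ is at most the index of the eighth run with $\tau>T/8$. This index is a sum of eight geometric variables with success probability at least $1/2$, and so its second moment is bounded. ∎

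We now fix the good event. Put $\Lambda=\log(d/\delta)$. After rescaling $\varepsilon$ by a constant, it suffices to prove (3) with $C\varepsilon$ on the right under the assumption
$$r\ge\varepsilon^{-1}\big(\Lambda+\log^3(1/\varepsilon)\big).\tag{8}$$

For integers $q,M\ge1$, let $\mathcal R_{q,M}$ consist of the representations
$$\rho=U\otimes\bigotimes_{i=1}^M\big(Q\otimes(\mathbf 1\oplus\pi_i)\big),$$
where $Q$ is a cube of order $q$ and the $\pi_i$ are small. This family does not depend on the sample or on any signal. It satisfies
$$\log|\mathcal R_{q,M}|\le C(q^3+M)\log d,\qquad\log(2\dim\rho)\le C\big(\log d+Mq^2+M\log(1/\varepsilon)\big).$$
Apply Lemma 1 to each member of each family, with $W=C_1(q^3+M)\Lambda$ and $C_1$ a large constant. The total failure probability is at most $\sum_{q,M\ge1}(\delta/d)^{q+M}\le\delta$. Outside this failure event, every state $f$ with type in some $\mathcal R_{q,M}$ satisfies
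$$\Delta(f)\le C\Big(\frac{\log d+Mq^2+M\log(1/\varepsilon)}r+\frac{(q^3+M)\Lambda\|f\|_2}r+\frac{(q^3+M)^2\Lambda^2}{r^2}\Big).\tag{9}$$
From now on the sample is fixed and satisfies (9). Expectations refer only to auxiliary randomness.

**Lemma 4 (Powers of mass at least $\varepsilon$).** *Let $a$ be basic, let $h$ be a state of type $U$, and let $j\ge0$ be an integer with $p=\int a^jd\mu\ge\varepsilon$. Then $\Delta(a^jh)\le C\varepsilon$.*

*Proof.* If $p=1$, then $a^j=1$, and the claim follows from (8) and (9) with $q=M=1$. Otherwise put
$$q=\min\big(j,\lceil\log(1/p)\rceil\big).$$
Then $1\le q\le C\log(1/\varepsilon)$ and $p\le e^{1-q}$. Write $j=T_1+\dots+T_q$ with $T_i\in\{\lfloor j/q\rfloor,\lceil j/q\rceil\}$, so that $j/(2q)\le T_i\le2j/q$.

*Step 1: short states.* We claim that there is one cube $Q$ of order $q$ for which each $a^{T_i}$ is the mean of a random state $F_i$ of $Q$-length at most $R_i$, with $\mathbb ER_i^2\le C$.

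If $q=j$, then every $T_i$ equals one, and the claim holds with $Q=\mathbf 1$ and $R_i=1$ because $a$ is basic. Otherwise $q\ge\log(1/p)$, and the probability measure $\nu=a^j\mu/p$ satisfies $\nu\le e^q\mu$. Since $a>0$ holds $\nu$-almost everywhere, Jensen's inequality gives
$$j\int(1-a)\,d\nu\le\int\log(a^{-j})\,d\nu\le\log\int a^{-j}d\nu\le\log\frac1p\le q.$$
Hence $T_i\int(1-a)\,d\nu\le2$, and the claim follows from Lemmas 2 and 3.

*Step 2: small norm.* Take mutually independent copies $F_{i,1},\dots,F_{i,100}$ of the $F_i$, and set
$$f=\prod_{i=1}^q\Big(\frac1{100}\sum_{s=1}^{100}F_{i,s}\Big).$$
Then $\mathbb Ef=a^j$. The state $fh$ has its type in $\mathcal R_{q,M}$, where $M$ is the sum of the $100q$ length bounds, and $\mathbb EM^2\le Cq^2$. Pointwise on $G$,
$$\mathbb E|f|^2\le\prod_{i=1}^q\big(a^{2T_i}+0.01\big)\le\big(a^{j/q}+0.01\big)^q\le1.1^qa^j+0.11^q.$$
The last inequality follows by treating the cases $a^{j/q}\ge0.1$ and $a^{j/q}<0.1$ separately. Integrating, we obtain
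$$\mathbb E\|fh\|_2^2\le1.1^qe^{1-q}+0.11^q\le Ce^{-q/2}.$$

*Step 3: averaging.* By linearity, $\Delta(a^jh)=\mathbb E\Delta(fh)$. Inequality (9) and the Cauchy–Schwarz inequality give
$$\Delta(a^jh)\le C\Big(\frac{\log d+q^3+q\log(1/\varepsilon)}r+q^3e^{-q/4}\frac\Lambda r+q^6\frac{\Lambda^2}{r^2}\Big).$$
By (8), the first two terms are at most $C\varepsilon$. The third is at most $C\varepsilon^2\log^6(1/\varepsilon)\le C\varepsilon$. ∎

*Proof of Theorem 1.* We first remove the condition on the mass from Lemma 4. Suppose that $\int a^jd\mu<\varepsilon$, and let $j'\in\{1,\dots,j\}$ be the least exponent with $\int a^{j'}d\mu<\varepsilon$. Lemma 4, applied with exponent $j'-1$ and with $a$ in place of $h$, gives $\Delta(a^{j'})\le C\varepsilon$. Since $|a^jh|\le a^{j'}$, (5) shows that
$$\Delta(a^jh)\le C\varepsilon\quad\text{for all basic }a,\text{ all }j\ge0\text{ and all states }h\text{ of type }U.\tag{10}$$

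Now let $x$ be a unit vector and $u(g)=\langle gx,x\rangle$. Split $\mathbb C^d$ into the sum of its irreducible subrepresentations of dimension at most $1/\varepsilon$ and the orthogonal complement of that sum. Both subspaces are stable under complex conjugation. Thus $u$ is a convex combination of real states $u_0$ and $u_1$ of type $\rho_0$, whose constituents have dimension at most $1/\varepsilon$ and more than $1/\varepsilon$ respectively. We omit a state if its weight is zero. The state $a=u_0^2$ is basic, and $\int u_1^2\,d\mu\le\varepsilon$.

The power $u^\ell$ is a convex combination of the products $u_0^{\ell-i}u_1^i$, so it suffices to bound $\Delta$ on each of them.

- If $i\le1$, the product equals $a^jh$ with $h\in\{1,u_0,u_1,u_0u_1\}$, and (10) applies.
- If $i\ge2$, its absolute value is at most $u_1^2$. This is a state of type $U$, so $\Delta(u_1^2)\le C\varepsilon$ by (9) with $q=M=1$. Now (5) applies.

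Hence $\Delta(u^\ell)\le C\varepsilon$ for all $x$ and $\ell$. ∎

## B Proofs of Theorems 2, 3 and 4

*Proof of Theorem 2.* 1) Let $\varphi(x)=k_0(x,\cdot)$. The group acts orthogonally on the reproducing kernel Hilbert space of $k_0$ by $\varphi(x)\mapsto\varphi(gx)$. Define $A$ and $P$ for this action. Identity (6) still holds, and it gives
$$\hat K(x,z)-K(x,z)=\big\langle(A-P)\varphi(x),(A-P)\varphi(z)\big\rangle.\tag{11}$$
For $x\ne0$, put $u(g)=\langle gx,x\rangle/\|x\|^2$. By (1) and (3),
$$\|(A-P)\varphi(x)\|^2=\sum_\ell a_\ell(\|x\|)\,\Delta(u^\ell)\le\varepsilon\,k_0(x,x).\tag{12}$$
The left side vanishes when $x=0$. The Cauchy–Schwarz inequality in (11) proves the claim.

2) For $k_0(x,z)=\|x\|+\|z\|-\|x-z\|$ we have $\hat K-K=D-\hat D$. By (11),
$$|D(x,z)-\hat D(x,z)|\le\sqrt{e(x)e(z)},\qquad e(x)=D(x,x)-\hat D(x,x).$$
Let $x^\circ$ be the component of $x$ orthogonal to the $G$-fixed vectors. Then $e(x)=e(x^\circ)$. If $x^\circ\ne0$ and $u$ is its normalized state, then
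$$\|gx^\circ-g'x^\circ\|=\sqrt2\,\|x^\circ\|\sqrt{1-u(g^{-1}g')}.$$
We have $\sqrt{1-u}=1-\sum_{\ell\ge1}b_\ell u^\ell$, with $b_\ell\ge0$ and $\sum b_\ell=1$. So (3) gives $e(x)\le\sqrt2\,\varepsilon\|x^\circ\|$, and
$$|D(x,z)-\hat D(x,z)|\le\sqrt2\,\varepsilon\sqrt{\|x^\circ\|\,\|z^\circ\|}.\tag{13}$$
By Jensen's inequality, $D(x,z)\ge\|x-\int gz\,d\mu\|\ge\|x^\circ\|$. Likewise $D(x,z)\ge\|z^\circ\|$, which completes the proof. ∎

*Proof of Corollary 1.* For $\alpha,\beta\in[-1,1]$,
$$\Big|\frac1n\sum_{b=-n}^n\mathbf 1\{\alpha\le\tfrac bn\}\,\mathbf 1\{\beta\le\tfrac bn\}-\big(1-\max(\alpha,\beta)\big)\Big|\le\frac1n.$$
Also, $\max(\langle x,t\rangle,\langle z,t\rangle)=\langle\frac{x+z}2,t\rangle+|\langle\frac{x-z}2,t\rangle|$, and its mean over $t$ is $\gamma_d\|x-z\|$. Apply Lemma 7 to each of the two terms. With probability at least $1-\delta$, the average over the templates is within $C\sqrt{\log(2/\delta)/m}$ of this mean for all unit vectors $x,z$.

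Use these estimates at the pairs $(g_ix,g_jz)$ and average over $i,j$. The choices of $m$ and $n$ give
$$\big|\langle\Phi(x),\Phi(z)\rangle-\big(1-\gamma_d\hat D(x,z)\big)\big|\le\frac{2\varepsilon}{\sqrt d}.$$
On the event (3), inequality (13) gives $\gamma_d|\hat D-D|\le\varepsilon/\sqrt d$ on the sphere. ∎

*Proof of Theorem 3.* Write $g(a)$ for the $a$-th sign of $g$. For weights $w_i$ with sum one, put
$$\beta_a=\sum_iw_ig_i(a),\qquad\beta_{ab}=\sum_iw_ig_i(a)g_i(b).$$

1) For $x=e_a$ we have $\|gx-g'x\|=1-g(a)g'(a)$. Thus $D(x,x)=1$ and $\hat D(x,x)=1-\beta_a^2$. The $\beta_a$ are independent averages of $r$ random signs. By Lemma 8, $\mathbb P(\beta_a\ge2\sqrt\varepsilon)\ge ce^{-Cr\varepsilon}$. This is at least $c/\sqrt d$ when $r\varepsilon$ is at most a sufficiently small multiple of $\log d$. Then (4) has probability at most $(1-c/\sqrt d)^d\le e^{-c\sqrt d}$.

2) Let $x=(e_a+e_b)/\sqrt2$ with $a\ne b$. Put $s=g(a)g'(a)$ and $s'=g(b)g'(b)$. Checking the four sign patterns gives
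$$\|gx-g'x\|=\frac{\sqrt2+1}2-\frac{s+s'}2-\frac{\sqrt2-1}2\,ss'.$$
Hence $D(x,x)=\frac{\sqrt2+1}2$ and $D(x,x)-\hat D(x,x)\ge\frac{\sqrt2-1}2\beta_{ab}^2$. So (4) forces $\beta_{ab}^2\le6\varepsilon$. The matrix $(\beta_{ab})$ has unit diagonal and rank at most $r$. Apply Lemma 9 with $\eta=\sqrt{6\varepsilon}$. ∎

*Proof of Theorem 4.* The classes $\mathcal F$ and $\hat{\mathcal F}$ consist of the functions $f_w(x)=\langle w,P\varphi(x)\rangle$ and $\hat f_w(x)=\langle w,A\varphi(x)\rangle$ with $\|w\|\le B$. Each $f_w$ is invariant, and (12) gives $\|\hat f_w-f_w\|_\infty\le B\sqrt\varepsilon$.

Let $\hat{\mathcal E}_V$ denote the empirical risk. Apply Lemma 7 to the vectors $yP\varphi(x)$. With probability at least $1-\delta$,
$$S:=\sup_{\|w\|\le B}|\mathcal E_V(f_w)-\hat{\mathcal E}_V(f_w)|\le CLB\sqrt{\log(2/\delta)/N}.$$
Write $f_N^*=\hat f_{w^*}$. For every $w$ with $\|w\|\le B$,
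$$\begin{aligned}
\mathbb E\sup_gV(yf_N^*(gx))&\le\mathcal E_V(f_{w^*})+LB\sqrt\varepsilon\\
&\le\hat{\mathcal E}_V(\hat f_{w^*})+S+2LB\sqrt\varepsilon\\
&\le\hat{\mathcal E}_V(\hat f_w)+S+2LB\sqrt\varepsilon\\
&\le\mathcal E_V(f_w)+2S+3LB\sqrt\varepsilon.
\end{aligned}$$
Taking the infimum over $w$ completes the proof. ∎

## C Technical Tools

**Lemma 5 (Talagrand's inequality, see [15]).** *Let $X_1,\dots,X_r$ be i.i.d., and let $\mathcal H$ be a separable class of real functions bounded by one, each with variance at most $v$. Put $Z=\sup_{h\in\mathcal H}|\frac1r\sum_ih(X_i)-\mathbb Eh(X_1)|$. For $w>0$, with probability at least $1-e^{-w}$,*
$$Z\le2\,\mathbb EZ+C\sqrt{vw/r}+Cw/r.$$

**Lemma 6 (Matrix Hoeffding inequality [16]).** *Let $Y_1,\dots,Y_r$ be independent centered complex $k\times k$ matrices with $\|Y_i\|_{\rm op}\le1$. Then $\mathbb E\|\frac1r\sum_iY_i\|_{\rm op}\le C\sqrt{\log(2k)/r}$.*

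**Lemma 7 (Symmetrization, contraction and bounded differences, see [18]).** *Let $X_1,\dots,X_N$ be i.i.d. in the unit ball of a separable real Hilbert space, and let $\phi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. With probability at least $1-\delta$,*
$$\sup_{\|w\|\le B}\Big|\frac1N\sum_i\phi(\langle w,X_i\rangle)-\mathbb E\phi(\langle w,X_1\rangle)\Big|\le CLB\sqrt{\frac{\log(2/\delta)}N}.$$

**Lemma 8 (Binomial tail, from Stirling's formula).** *If $\beta$ is the average of $r$ independent uniform signs and $0\le\eta\le1/2$, then $\mathbb P(\beta\ge\eta)\ge ce^{-Cr\eta^2}$.*

**Lemma 9 (Alon [17]).** *Let $d^{-1/2}\le\eta<1/2$. A real $d\times d$ matrix with unit diagonal, whose other entries have absolute value at most $\eta$, has rank at least $c\log d/(\eta^2\log(1/\eta))$.*
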